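\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\RK}{\mathcal R_{\rm KF}}
\newcommand{\I}{\mathcal I}
\newcommand{\Sp}{\mathsf{Sp}}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Ensemble-Size Thresholds for the Ensemble Transform Kalman Filter
on Linear Diffusion Equations without Model Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many members the ensemble transform Kalman filter needs to
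attain the error rate of the exact Kalman filter for a linear diffusion
equation in $d$ dimensions without model noise. The prior is Gaussian with
covariance $(-\nu\Delta)^{-s}$, $s>d/2$, the members are independent prior
draws, and the number $N$ of analyses in a fixed window $[0,T]$ tends to
infinity. For autonomous advection--diffusion, observed by as few as one
freshly drawn point sensor per analysis, the critical size is the number of
Dirichlet eigenvalues below $(\log N)/(2T)$, which is of order
$(\log N)^{d/2}$. Below this size by any fixed factor, every inflation
strategy misses the Kalman rate. Above it by any fixed factor, one inflation
step attains that rate. Without inflation, for the heat equation with sensors
spread over the whole domain, the necessary and sufficient size is of order
$N^{d/(4s+4)}$, the square root of the degrees of freedom for signal. For the
heat equation with full-field observations and a supercritical ensemble, we
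also find the limiting risk of the best deterministic inflation schedule and,
when the uninflated filter misses the Kalman rate, the best constant inflation
factor. The proofs treat the ensemble as a random-feature model.
\end{abstract}

\section{Introduction}

An ensemble Kalman filter replaces the covariance of an evolving field by the
sample covariance of $N_e$ simulations. Its user has to choose $N_e$, and
usually also a factor $\rho\ge1$ by which the covariance is inflated at each
analysis \cite{AA,BEM,HKS}. Both choices are normally made by tuning.

A benchmark of Li, Linghu and Wang \cite{LLW} shows that they matter even for
the heat equation. These authors freeze a set of random features, run the exact
Kalman recursion on $61$ coefficients, and compare it with the ensemble
transform Kalman filter (ETKF). With $100$ members the ETKF is close to the
exact filter. With $50$ members its error is more than three times as large,
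although its reported variance is slightly smaller. Diffusion leaves few active
modes at the final time, so it is not evident why $50$ members should be too
few. We ask how large the ensemble must be, and how much of the deficit
inflation can repair.

Existing theory addresses neighboring questions. Square-root filters converge
as $N_e\to\infty$ \cite{KM}, and the sampling error of one analysis is
controlled by an effective dimension \cite{AGSA}. Sufficient conditions for
long-time accuracy are known for filters with inflation, projection or
localization \cite{KLS,MT,TS,CSW}. Underdispersion and its correction have been
studied through moment calculations \cite{FB,SB}. Without model noise the
covariance eventually collapses onto the unstable and neutral subspace
\cite{Boc}, which is trivial for the heat equation. To our knowledge, matching
necessary and sufficient ensemble sizes at a finite time, and their dependence
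on inflation, were not known.

Our starting point is that the ETKF is itself a random-feature Kalman filter.
Its features are the initial members, transported by the PDE. Early
observations contain fine scales that these features cannot represent. Fitting
them biases the slow modes, and this bias remains after the fine scales have
decayed.

We take $N\to\infty$ analyses in a fixed window, a Gaussian prior of smoothness
$s>d/2$, independent prior draws as members, and no model noise. The Kalman
mean-square error at the final time is then of order $1/N$; see \cite{Nickl}
for such parametric rates at positive times. We prove four results.

First, for autonomous advection--diffusion with random point sensors in any
Lipschitz subregion, the critical ensemble size is the number of Dirichlet
eigenvalues below $(\log N)/(2T)$, with leading constant one
(Theorem~\ref{thm:main}). Above it, a single inflation step gives the Kalman
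rate. If the total inflation stays bounded, a power of $N$ members is needed.

Second, for the heat equation with sensors over the whole domain, the
uninflated ETKF has mean-square error of order $N^{-1}+N_e^{-(4s+4)/d}$
(Theorem~\ref{thm:sqrt}).

Third, consider the heat equation with full-field observations and an ensemble
above the critical size. If the uninflated filter loses a factor $e^Y\to\infty$
against the Kalman filter, then the best constant inflation satisfies
$\rho^N=e^{(1+o(1))Y}$, and it reduces the loss to an explicit multiple of
$Y^{1+d/2}$ (Theorem~\ref{thm:const}).

Fourth, in the same model we compute the limiting risk of the best
deterministic inflation schedule (Theorem~\ref{thm:sched}). Its ratio to the
Kalman risk stays bounded as the ensemble size decreases to the critical one.

The regression form of the ETKF combines two known facts: the subspace property
\cite{ILS} and the interpretation of inflation as discounting \cite{HKS}. That
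random features act on average as an extra ridge penalty is due to Jacot et
al.\ \cite{Jacot}, and deterministic equivalents are given in \cite{DLM}. We
need bounds that also cover exponentially decaying spectra and vanishing
penalties. We obtain them from a leave-one-out identity, the range-finder
argument of \cite{HMT}, and a duality step of Aubin--Nitsche type.
Table~\ref{tab:pos} compares the results with the closest work.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{p{0.24\linewidth}p{0.32\linewidth}p{0.35\linewidth}}
\toprule
Earlier work & What it provides & Added here\\
\midrule
Frozen features \cite{LLW} & Numerical comparison with the ETKF & ETKF thresholds; a lower bound on the feature count\\
Sampling error \cite{KM,AGSA} & Upper bounds in $N_e$ & Matching bounds as data accumulate\\
Accuracy \cite{KLS,MT,TS,CSW} & Sufficient conditions at long times & Necessary ensemble size and inflation at a finite time\\
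Underdispersion \cite{FB,SB} & Moments of the analysis step & Optimal inflation over a window, for full-field heat data\\
Random features \cite{Jacot,DLM} & Effective ridge in regression & Risk bounds with no condition on the spectrum\\
\bottomrule
\end{tabular}
\caption{Relation to earlier work.}\label{tab:pos}
\end{table}

Section~\ref{sec:frame} sets up the filter and the PDE.
Section~\ref{sec:theory} proves the risk bounds and the four theorems.
Section~\ref{sec:frozen} compares ensembles with the frozen features of
\cite{LLW}, and Section~\ref{sec:disc} discusses the scope of the results.

\section{The Ensemble as a Random-Feature Model}\label{sec:frame}

We define the filter for a general linear system (\S\ref{ssec:etkf}), rewrite it
as a regression (\S\ref{ssec:reg}), and then specify the PDE
(\S\ref{ssec:pde}).

\subsection{The ensemble transform Kalman filter}\label{ssec:etkf}

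\begin{assumption}[Linear system without model noise]\label{ass:lin}
The state lies in a real separable Hilbert space, and
$u_0\sim\mathcal N(0,P_0)$ with $P_0$ of trace class. For $1\le k\le N$,
\[
u_k=F_ku_{k-1}=S_ku_0,\qquad y_k=H_ku_k+\xi_k .
\]
The $F_k$ are bounded, the operators $B_k=H_kS_kP_0^{1/2}$ are
Hilbert--Schmidt, and the $\xi_k$ are standard Gaussian white noises. The
initial ensemble consists of $N_e=m+1$ draws from $\mathcal N(0,P_0)$, with
$m\ge10$. The members, $u_0$ and the noises are mutually independent.
\end{assumption}

Let $\bar u$ be the ensemble mean, and let $U$ have columns
$(u^{(i)}-\bar u)/\sqrt m$. An \emph{inflation schedule} is a sequence
$\rho_1,\dots,\rho_N\ge1$, deterministic unless stated otherwise. Step $k$ of
the ETKF \cite{BEM,HKS} first sets $\bar u\leftarrow F_k\bar u$ and
$U\leftarrow\sqrt{\rho_k}F_kU$. With $\widetilde U=H_kU$, it then sets
\[
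\bar u\leftarrow\bar u+U(I+\widetilde U^*\widetilde U)^{-1}\widetilde U^*(y_k-H_k\bar u),
\qquad
U\leftarrow U(I+\widetilde U^*\widetilde U)^{-1/2}.
\]
The \emph{risk} and the \emph{spread} are
\[
\R=\E\|\bar u_N-u_N\|^2,\qquad \Sp=\E\tr U_NU_N^* .
\]
The expectations are over the truth, the noise and the ensemble. If the $H_k$
are random, we condition on them.

\subsection{Regression form}\label{ssec:reg}

Put $w_k=\prod_{j=k+1}^N\rho_j^{-1}$ and $\varepsilon=w_0$, and define
\[
L=S_NP_0^{1/2},\qquad
J=\sum_{k=1}^Nw_kB_k^*B_k,\qquad
J'=\sum_{k=1}^Nw_k^2B_k^*B_k,\qquad
J^0=\sum_{k=1}^NB_k^*B_k .
\]
The exact Kalman filter has risk $\RK=\tr L(J^0+I)^{-1}L^*$. It computes the
conditional mean, so $\R\ge\RK$.

Let $Z$ have $m$ independent white-noise columns. In any orthonormal basis its
entries are independent standard normals. Set
\[
W=\varepsilon mI+Z^*JZ,\qquad \Gamma=ZW^{-1}Z^* .
\]
We use only the entries of $Z$ and $\Gamma$ and their products with
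Hilbert--Schmidt operators, which are well defined.

\begin{lemma}[Risk identity]\label{lem:id}
Under Assumption~\ref{ass:lin}, $\Sp=\E\tr L\Gamma L^*$ and
\begin{equation}\label{eq:id}
\R=(1+N_e^{-1})\,\E\|L(I-\Gamma J)\|_\HS^2+\E\|L\Gamma J'^{1/2}\|_\HS^2 .
\end{equation}
Moreover, even if the $\rho_k$ depend on the data and the ensemble,
\begin{equation}\label{eq:width}
\R\ge\sum_{j>m}s_j(L)^2,
\end{equation}
where $s_j$ denotes the $j$th singular value.
\end{lemma}

\begin{proof}
The mean and covariance of a Gaussian sample are independent. We may therefore
write $U_0U_0^*=\Phi\Phi^*/m$ with $\Phi=P_0^{1/2}Z$, and
$u_0-\bar u_0=(1+N_e^{-1})^{1/2}P_0^{1/2}\theta$ with a white noise $\theta$
independent of $Z$. The pair $(\bar u,UU^*)$ follows the Kalman recursion with
inflated forecast covariance. By induction and Woodbury's identity,
\[
\bar u_k=S_k(\bar u_0+\Phi\alpha_k),\qquad
U_kU_k^*=S_k\Phi M_k^{-1}\Phi^*S_k^*,
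\]
where $M_0=mI$, $\alpha_0=0$ and
\[
M_k=\rho_k^{-1}M_{k-1}+Z^*B_k^*B_kZ,\qquad
M_k\alpha_k=\rho_k^{-1}M_{k-1}\alpha_{k-1}+Z^*B_k^*(y_k-H_kS_k\bar u_0).
\]
Hence $M_N=W$ and
\[
\bar u_N-u_N=-(1+N_e^{-1})^{1/2}L(I-\Gamma J)\theta+L\Gamma\sum_kw_kB_k^*\xi_k .
\]
This gives the two identities. For any choice of the $\rho_k$, the vector
$\bar u_N-S_N\bar u_0$ lies in the range of $LZ$. That range has dimension at
most $m$ and is independent of $\theta$, which gives \eqref{eq:width}.
\end{proof}

\subsection{PDE class and observations}\label{ssec:pde}

\begin{assumption}[Diffusion model]\label{ass:pde}
The state solves
\[
\partial_tu+v\cdot\nabla u=\nu\Delta u\quad\text{in }\Omega\subset\mathbb R^d,
\qquad u|_{\partial\Omega}=0,
\]
with $\nu>0$. Either $\Omega$ is a bounded connected smooth domain and $v=v(x)$
is smooth on $\overline\Omega$, or $\Omega$ is a box and $v$ is constant. The
space $L^2(\Omega)$ carries normalized volume measure. With $A=-\nu\Delta$ the
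Dirichlet operator, the prior covariance is $P_0=A^{-s}$ for some $s>d/2$. The
analysis times are $t_k=k\Delta t$, where $\Delta t=T/N$. The observations
follow one of two models.
\begin{itemize}
\item[(P)] \emph{Point sensors.} At each $t_k$ the field is observed at
$N_o\ge1$ points, with independent $\mathcal N(0,\sigma^2)$ errors. All points
are drawn independently and uniformly from a nonempty Lipschitz domain
$O\subseteq\Omega$.
\item[(F)] \emph{Full field.} Here $v=0$, $O=\Omega$ and
$H_k=\sigma^{-1}N_o^{1/2}I$. This replaces each empirical Gram operator of (P)
by its mean.
\end{itemize}
We let $N\to\infty$ and $m=m(N)\to\infty$, with all other parameters fixed.
\end{assumption}

Write $S(t)$ for the solution semigroup and $(\lambda_j,\phi_j)$ for the
eigenpairs of $A$. Weyl's law reads
$\#\{j:\lambda_j\le\lambda\}\sim c_\Omega\lambda^{d/2}$, where $c_\Omega$ is
$|\Omega|(4\pi^2\nu)^{-d/2}$ times the volume of the unit ball. Define
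\[
\I=\frac{N_o}{\sigma^2\Delta t}\asymp N,\qquad
\beta=\frac{2s+2}{d},\qquad
\chi=\lim_{N\to\infty}\frac{2T\lambda_m}{\log N}\in[0,\infty].
\]
Whenever $\chi$ appears, we assume that the limit exists. For
$0<\chi<\infty$ this means
\[
N_e\sim c_\Omega\Bigl(\frac{\chi\log N}{2T}\Bigr)^{d/2}.
\]
The limiting risk for an observation window of length $\tau$ is
\[
\R_*(\tau)=\lim_{\delta\downarrow0}\tr S(\tau)(G_\tau+\delta)^{-1}S(\tau)^*,
\qquad
G_\tau=\frac{|\Omega|}{|O|}\int_0^\tau S(t)^*\mathbf 1_OS(t)\,dt .
\]
Equivalently,
\begin{equation}\label{eq:var}
\R_*(\tau)=\sum_i\sup_{f\in L^2}
\bigl\{2\langle\phi_i,S(\tau)f\rangle-\langle G_\tau f,f\rangle\bigr\}.
\end{equation}
If $v=0$ and $O=\Omega$, then
$\R_*(\tau)=\sum_j2\lambda_j/(e^{2\lambda_j\tau}-1)$.

The symbols $o_P$ and $O_P$ refer to the sensor locations, and ``with high
probability'' means with probability tending to one. Constants $c,C>0$ do not
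depend on $N$ or $m$.

\section{Ensemble Size and Inflation}\label{sec:theory}

Section~\ref{ssec:bounds} bounds the risk of any linear system in terms of the
spectrum of $J$. Section~\ref{ssec:cert} supplies the PDE and sampling
estimates. Section~\ref{ssec:main} combines them into the threshold theorem,
and Section~\ref{ssec:heat} gives finer results for the heat equation.

\subsection{Two-sided risk bounds}\label{ssec:bounds}

Let $\mu_1\ge\mu_2\ge\cdots\ge0$ be the eigenvalues of $J$. Define
$\mathcal T=\tr L(J+\varepsilon)^{-1}L^*$ and
\[
\kappa_-=\max\Bigl\{\frac{\mu_{m+3}}m,\ \mu_{2m+2}\Bigr\},\qquad
\kappa_+=\min_{2\le k\le m-5}\frac{m}{(m-k)^2}
\Bigl(\varepsilon m+m\mu_{k+1}+\sum_{j>k}\mu_j\Bigr).
\]

\begin{proposition}[Risk bounds]\label{prop:risk}
Under Assumption~\ref{ass:lin}, the following hold for every schedule, with a
universal constant $C$.
\begin{itemize}
\item[(a)] $\Sp\le\mathcal T$.
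\item[(b)] If $J\ne0$, then $\R\ge(\kappa_-/2\mu_1)^2\|L\|_\HS^2$.
\item[(c)] For every Hilbert--Schmidt operator $V$ and every
$0<\zeta\le\varepsilon+\mu_{3m+1}$,
\[
\R\le\Sp+C\kappa_+^2\|V\|_\HS^2
+C(\zeta+\kappa_+)\|(L-VJ)(J+\zeta)^{-1/2}\|_\HS^2 .
\]
\item[(d)] Suppose that $L,J,J'$ are diagonal in one basis, with entries
$\ell_j$, $\mu_j>0$ and $\mu_j'$. There are numbers
$r_j\in[\kappa_-/(\mu_j+\kappa_-),1]$ such that
\[
\sum_j\ell_j^2\Bigl(r_j^2+(1-r_j)^2\frac{\mu_j'}{\mu_j^2}\Bigr)
\le\R\le
\sum_j\ell_j^2\,\frac{\mu_j'+C\kappa_++C\kappa_+^2}{\mu_j^2}.
\]
\end{itemize}
\end{proposition}

We use two Gaussian estimates. If $X$ is a $k\times(k+p)$ standard Gaussian
matrix with $k\ge2$ and $p\ge5$, and $Q\succeq0$ is of trace class, then
\begin{equation}\label{eq:gauss}
\bigl(\E\|X^\dagger\|^4\bigr)^{1/2}\le C\frac{k+p}{p^2},\qquad
\bigl(\E\|Q^{1/2}Z\|^4\bigr)^{1/2}\le C(m\|Q\|+\tr Q).
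\end{equation}
They follow from \cite[Propositions 10.1, 10.3 and 10.4]{HMT} by integrating
the tail bounds.

\begin{proof}
Work in an orthonormal eigenbasis $(e_i)$ of $J$, and let $z_i\in\mathbb R^m$
be the rows of $Z$.

\emph{Step 1: the mean of $\Gamma$.}
Put $W_i=W-\mu_iz_iz_i^\top$, which is independent of $z_i$, and
$q_i=z_i^\top W_i^{-1}z_i$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
\Gamma_{ij}=\frac{z_i^\top W_i^{-1}z_j}{1+\mu_iq_i}.
\end{equation}
Changing the sign of one row of $Z$ preserves $W$ and the law of $Z$. Thus
$\E\Gamma$ and $\E(I-\Gamma J)(I-\Gamma J)^*$ are diagonal. Since
$\E q_i=\E\tr W_i^{-1}\le1/\varepsilon$, Jensen's inequality gives
$\E\Gamma_{ii}\le(\mu_i+\varepsilon)^{-1}$. This proves (a).

For $p\ge2$, the matrix $W_i$ dominates $\mu_{m+p+1}$ times an $m\times m$
Wishart matrix with $m+p$ degrees of freedom. The inverse of that Wishart
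matrix has expected trace $m/(p-1)$. The choices $p=2$ and $p=m+1$ give
$\E q_i\le1/\kappa_-$. If $\kappa_->0$, then
\[
r_i:=1-\mu_i\E\Gamma_{ii}=\E\frac1{1+\mu_iq_i}
\ge\frac{\kappa_-}{\mu_i+\kappa_-}\ge\frac{\kappa_-}{2\mu_1}.
\]
By convexity, replacing $\Gamma$ by $\E\Gamma$ does not increase
\eqref{eq:id}. This proves (b) and the lower bound in (d).

\emph{Step 2: the part of $J$ that the ensemble misses.}
Let
\[
D=\sup_{\|\theta\|=1}\ \min_{\alpha\in\mathbb R^m}
\bigl\{\|J^{1/2}(\theta-Z\alpha)\|^2+\varepsilon m|\alpha|^2\bigr\}.
\]
The minimizer is $\alpha=W^{-1}Z^*J\theta$, and the minimum is
$\langle(J-J\Gamma J)\theta,\theta\rangle$. Therefore
\begin{equation}\label{eq:D}
\|J(I-\Gamma J)\|=D,\qquad \|J^{1/2}(I-\Gamma J)\|^2\le D .
\end{equation}
Let $Z_1,\theta_1$ consist of the first $k$ rows of $Z,\theta$, and let $J_>$
be $J$ with its first $k$ eigenvalues set to zero. The trial vector
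$\alpha=Z_1^\dagger\theta_1$ matches the first $k$ coordinates, so
\[
D\le2\mu_{k+1}+\bigl(2\|J_>^{1/2}Z\|^2+\varepsilon m\bigr)\|Z_1^\dagger\|^2 .
\]
The two random factors are independent. By \eqref{eq:gauss},
$(\E D^2)^{1/2}\le C\kappa_+$.

\emph{Step 3: the rows of $I-\Gamma J$.}
Let $g_i$ be the expected squared norm of row $i$. By \eqref{eq:D},
$\mu_ig_i\le C\kappa_+$. Put $J_i=J-\mu_ie_ie_i^*$ and $K_i=W_i^{-1}Z^*J_i$.
The operator $K_i$ is independent of $z_i$, so \eqref{eq:sm} gives
\[
g_i\le1+\E\|K_i\|_\HS^2\le1+m\,\E\|K_i\|^2 .
\]
For a unit vector $\theta$, the vector $K_i\theta$ solves the minimization
problem of Step 2 with $J_i$ in place of $J$. The minimum is at most $D$.
Hence $\varepsilon m\|K_i\|^2\le D$. If $\mu_{3m+1}>0$, let $Z'$ consist of
$3m$ of the first $3m+1$ rows of $Z$, not including row $i$. The same bound on
the minimum gives $|Z'K_i\theta|\le1+(D/\mu_{3m+1})^{1/2}$, so
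\[
\|K_i\|\le\|Z'^\dagger\|\bigl(1+(D/\mu_{3m+1})^{1/2}\bigr).
\]
One of $\varepsilon$ and $\mu_{3m+1}$ is at least $\zeta/2$. By
\eqref{eq:gauss} and the Cauchy--Schwarz inequality,
$g_i\le C(1+\kappa_+/\zeta)$. Altogether,
\begin{equation}\label{eq:g}
(\mu_i+\zeta)g_i\le C(\zeta+\kappa_+).
\end{equation}

\emph{Step 4: upper bounds.}
Since $J'\preceq J$ and $Z^*JZ\preceq W$, the second term of \eqref{eq:id} is
at most $\Sp$. In the first term write $L=VJ+(L-VJ)$. Applying \eqref{eq:D} to
the first summand and \eqref{eq:g} to the second proves (c).

In case (d), \eqref{eq:D} bounds the first term of \eqref{eq:id} by
$C\kappa_+^2\sum_j\ell_j^2/\mu_j^2$. The operator $Q=J^{1/2}\Gamma J^{1/2}$
satisfies $0\preceq Q\preceq I$. Thus
$\sum_{j\ne i}Q_{ij}^2\le1-Q_{ii}\le D/\mu_i$, and
\[
(\Gamma J'\Gamma)_{ii}=\frac1{\mu_i}\sum_jQ_{ij}^2\frac{\mu_j'}{\mu_j}
\le\frac{\mu_i'+D}{\mu_i^2}.
\]
This proves the upper bound in (d).
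\end{proof}

\begin{remark}[An error floor]
The bound in (b) is unchanged when all $H_k$ are multiplied by one constant.
If $J$ has rank at least $m+3$, the ETKF with a given schedule therefore has a
positive error floor that more accurate instruments cannot remove.
\end{remark}

\subsection{Spectral and observation estimates}\label{ssec:cert}

From now on Assumptions~\ref{ass:lin} and \ref{ass:pde} are in force. The next
two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Semigroup estimates]\label{lem:pde}
The function $\R_*$ is finite, positive and continuous on $(0,\infty)$. For
each $t>0$,
\[
\sum_{j>k}s_j\bigl(S(t)P_0^{1/2}\bigr)^2=e^{-(2t+o(1))\lambda_k}
\qquad(k\to\infty).
\]
\end{lemma}

For $0<\tau<T$, let $J^\tau=\sum_{t_k\ge\tau}B_k^*B_k$.

\begin{lemma}[Accumulated information]\label{lem:obs}
In both observation models:
\begin{itemize}
\item[(a)] $\|J^0/\I-P_0^{1/2}G_TP_0^{1/2}\|=o_P(1)$ and $\tr J^0=O_P(\I)$.
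\item[(b)] If $q=q(N)=O(\I^{1/\beta})$, the $q$th eigenvalue of $J^0$ is at
least $c\I q^{-\beta}$ with high probability.
\item[(c)] For fixed $\tau\in(0,T)$,
$\ \I\tr L(J^\tau+\I^{-2})^{-1}L^*\le\R_*(T-\tau)+o_P(1)$.
\end{itemize}
\end{lemma}

The following schedule makes the filter forget the observations taken before
time $\tau$. Its effect resembles the common practice of spinning up an
ensemble.

\begin{construction}[Single inflation step at $\tau$]\label{con:step}
Set $\rho_k=\I^2$ at the first $k$ with $t_k\ge\tau$, and $\rho_k=1$ otherwise.
Then $\varepsilon=\I^{-2}$ and $J=J^\tau+\I^{-2}(J^0-J^\tau)$.
\end{construction}

\begin{lemma}[Unresolved information]\label{lem:step}
For Construction~\ref{con:step} and any fixed $0<x<\chi\tau/T$, with high
probability
\[
\kappa_+\le N^{-1/2}+N^{1-x}.
\]
\end{lemma}

\begin{proof}
Take $k=\min\{m-5,\lceil(\log N)^d\rceil\}$. Then
$2T\lambda_k/\log N\to\chi$ and $m/(m-k)\le1+k$, so
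$\kappa_+\le Ck^2(\varepsilon+\sum_{j>k}\mu_j)$. Choose $\tau'<\tau$ with
$x<\chi\tau'/T$. Parabolic smoothing from $L^2$ to $L^\infty$ gives
$J^\tau\preceq C\I P_0^{1/2}S(\tau')^*S(\tau')P_0^{1/2}$. By
Lemma~\ref{lem:pde},
\[
\sum_{j>k}\mu_j\le\I^{-2}\tr J^0+C\I e^{-(2\tau'+o(1))\lambda_k}.
\]
The first term is $O_P(1/N)$. The second is $O(N^{1-x'})$ for some $x'>x$.
\end{proof}

\subsection{Threshold theorem}\label{ssec:main}

\begin{theorem}[Critical ensemble size]\label{thm:main}
Under Assumptions~\ref{ass:lin} and \ref{ass:pde}, in either observation model,
$\I\RK=\R_*(T)+o_P(1)$, and the following hold.
\begin{itemize}
\item[(a)] If $\chi<1$, then $\R\ge N^{-\chi-o(1)}$ for every inflation
strategy, including those that depend on the data and the ensemble.
\item[(b)] If $\chi>1$, a single inflation step at any fixed
$\tau\in(T/\chi,T)$ gives
\[
\I\R\le\R_*(T-\tau)+o_P(1),\qquad \R\le(1+o_P(1))\,\Sp .
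\]
If $\chi=\infty$ and $\tau$ tends to zero sufficiently slowly, then
$\R/\RK\to1$ in probability.
\item[(c)] With high probability, every deterministic schedule satisfies
\[
\R\ge c\,(\rho_1\cdots\rho_N)^{-2}\,N_e^{-2\beta},
\]
with $c$ independent of the schedule.
\end{itemize}
\end{theorem}

\begin{proof}
For each fixed $\theta$,
\[
\I\langle L(J^0+I)^{-1}L^*\phi_i,\phi_i\rangle
\ge2\langle\phi_i,L\theta\rangle-\I^{-1}\langle(J^0+I)\theta,\theta\rangle .
\]
The range of $P_0^{1/2}$ is dense. Lemma~\ref{lem:obs}(a) and \eqref{eq:var}
therefore give $\I\RK\ge\R_*(T)-o_P(1)$. The reverse inequality follows from
$J^0+I\succeq J^\tau+\I^{-2}$, Lemma~\ref{lem:obs}(c) and the continuity of
$\R_*$.

Part (a) is \eqref{eq:width} combined with Lemma~\ref{lem:pde} at $t=T$.

For (b), Lemma~\ref{lem:step} with $x>1$ gives $\kappa_+=o_P(1)$.
Proposition~\ref{prop:risk}(a) and (c), with $V=0$ and $\zeta=\varepsilon$,
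give $\Sp\le\mathcal T$ and $\R\le\Sp+o_P(1)\mathcal T$. By
Lemma~\ref{lem:obs}(c), $\I\mathcal T\le\R_*(T-\tau)+o_P(1)$. This proves the
first bound. The second follows because $\mathcal T=O_P(\RK)$ and $\RK\le\R$.
If $\chi=\infty$, every $\tau\in(0,T)$ is allowed, and a diagonal argument
completes (b).

For (c), note that $\varepsilon J^0\preceq J\preceq J^0$. If
$m\le\I^{1/\beta}$, Lemma~\ref{lem:obs}(a) and (b) give $\mu_1\le C\I$ and
$\kappa_-\ge c\varepsilon\I m^{-\beta}$, and Proposition~\ref{prop:risk}(b)
applies. Otherwise $m^{-2\beta}\le\I^{-2}$, and the claim follows from
$\R\ge\RK$.
\end{proof}

\begin{remark}[Inflation is necessary]
By (c), a deterministic schedule with bounded total inflation needs
$N_e\gtrsim N^{1/(2\beta)}$ to attain the Kalman rate. An ensemble of size
$N^{o(1)}$ needs total inflation at least $N^{1/2-o(1)}$. These statements
concern the filter of \S\ref{ssec:etkf}, which assimilates every observation.
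\end{remark}

\subsection{Heat-equation specializations}\label{ssec:heat}

Let $v=0$ and $O=\Omega$. In model (F), the operators $L,J,J'$ are diagonal in
the basis $(\phi_j)$, with
\begin{equation}\label{eq:diag}
\ell_j^2=\lambda_j^{-s}e^{-2\lambda_jT},\qquad
\mu_j=\I\lambda_j^{-s}\Delta t\sum_kw_ke^{-2\lambda_jt_k},\qquad
\mu_j'=\I\lambda_j^{-s}\Delta t\sum_kw_k^2e^{-2\lambda_jt_k}.
\end{equation}
These $\mu_j$ are nonincreasing in $j$. In model (P) the same formulas give the
means of $J$ and $J'$ over the sensors.

\subsubsection{No inflation}

\begin{theorem}[Square-root law]\label{thm:sqrt}
Let $v=0$, $O=\Omega$ and $\rho_k\equiv1$, in either observation model. Then
$\Sp\le\RK$, and with high probability
\[
\max\{\RK,\ cN_e^{-2\beta}\}\le\R\le(1+o_P(1))\RK+O_P(N_e^{-2\beta}).
\]
Thus $\R=O_P(\RK)$ if and only if $N_e\gtrsim N^{d/(4s+4)}$, and $\R/\RK\to1$
in probability if $N_e/N^{d/(4s+4)}\to\infty$.
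\end{theorem}

\begin{proof}
Here $J=J^0$, $\varepsilon=1$ and $\mathcal T=\RK$. In view of
Proposition~\ref{prop:risk}(a) and Theorem~\ref{thm:main}(c), only the upper
bound on $\R$ remains.

Let $\bar J$ be the mean of $J$ over the sensors. By \eqref{eq:diag}, its
entries satisfy
\[
c\I\lambda_j^{-s}e^{-\lambda_jT/2}\le\bar\mu_j\le C\I j^{-\beta}.
\]
Let $\Pi_n$ project onto $\phi_1,\dots,\phi_n$. Then
\begin{equation}\label{eq:tail}
\sum_{j>n}\mu_j\le\tr\,(I-\Pi_n)J=O_P(\I n^{1-\beta}).
\end{equation}
Take $n=\lfloor m/4\rfloor$ here and $k=\lfloor m/2\rfloor$ in the definition
of $\kappa_+$. This gives $\kappa_+=O_P(\zeta)$, where
$\zeta=c(1+\I m^{-\beta})$. For small $c$ we have $\zeta\le1+\mu_{3m+1}$ with
high probability. This is Lemma~\ref{lem:obs}(b) if $m\le\I^{1/\beta}$, and is
trivial otherwise.

Apply Proposition~\ref{prop:risk}(c) with $V=L\bar J^{-1}$. The entries of $V$
are at most $C\I^{-1}\lambda_j^{s/2}e^{-\lambda_jT/2}$, so
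$\|V\|_\HS\le C/\I$. With $\Xi=V(\bar J-J)$ we obtain
\[
\R\le\RK+O_P(\I^{-2}+m^{-2\beta})
+O_P(1)\,\|\Xi\,\zeta^{1/2}(J+\zeta)^{-1/2}\|_\HS^2 .
\]
In model (F), $\Xi=0$. In model (P), $J$ is a sum of $NN_o$ independent
operators $hh^*$, where
$h_j=\sigma^{-1}\lambda_j^{-s/2}e^{-\lambda_jt_k}\phi_j(X)$ for a sensor $X$ at
time $t_k$. Since $\|\phi_j\|_\infty$ grows at most polynomially,
$\|Vh\|\le C/\I$. Summing variances gives, for every $n\ge0$,
\[
\E\|\Xi(I-\Pi_n)\|_\HS^2\le C\I^{-1}\sum_{j>n}\lambda_j^{-s}.
\]
For fixed $n$ we also have $\|\Pi_n\zeta^{1/2}(J+\zeta)^{-1/2}\|=o_P(1)$.
Indeed, $\zeta/\I\to0$, and $J/\I$ converges in norm to an injective operator
by Lemma~\ref{lem:obs}(a). Split $\Xi=\Xi\Pi_n+\Xi(I-\Pi_n)$, and let first $N$
and then $n$ tend to infinity. The last term in the bound for $\R$ is then
$o_P(1/\I)$.
\end{proof}

\begin{remark}[Degrees of freedom and overconfidence]
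By Lemma~\ref{lem:obs}(b) and \eqref{eq:tail}, the degrees of freedom for
signal, $\tr J^0(J^0+I)^{-1}$, are of order $N^{1/\beta}$. The required
ensemble size is the square root of this number. Below it the filter is
overconfident, since $\R/\Sp\ge cNN_e^{-2\beta}$ with high probability.
\end{remark}

\subsubsection{Constant inflation}

Write $\R(\rho)$ for the risk when $\rho_k\equiv\rho$, and put
\[
Y=\log\bigl(\I m^{-2\beta}\bigr),\qquad
\gamma=\frac{d\,c_\Omega}{2^{1+d/2}}\int_0^1\frac{(1-x)^2}{2-x}\,x^{d/2-1}\,dx .
\]
When $Y\to\infty$, Theorem~\ref{thm:sqrt} gives $\R(1)/\RK\asymp e^Y$ in
model (F).

\begin{theorem}[Best constant inflation]\label{thm:const}
In model (F), suppose that $Y\to\infty$. Then
\[
\inf_{\rho\ge1}\I\R(\rho)\ge(\gamma-o(1))(Y/T)^{1+d/2}.
\]
If also $\chi>1$, then $\inf_{\rho\ge1}\I\R(\rho)\sim\gamma(Y/T)^{1+d/2}$, and
every sequence $\rho=\rho(N)$ that attains this asymptotic value satisfies
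$N\log\rho\sim Y$.
\end{theorem}

\begin{proof}
Write $\rho=e^{a\Delta t}$, so that $w_k=e^{-a(T-t_k)}$ and
$\varepsilon=e^{-aT}$. Let $\psi(x)=\Delta t\sum_{i=0}^{N-1}e^{-xi\Delta t}$.
By \eqref{eq:diag},
\[
\mu_j=\I\ell_j^2\psi(a-2\lambda_j),\qquad
\I\ell_j^2\frac{\mu_j'}{\mu_j^2}=f_a(\lambda_j),\qquad
f_a(\lambda):=\frac{\psi(2a-2\lambda)}{\psi(a-2\lambda)^2}.
\]
Since $\log\psi$ is convex, $f_a(\lambda)$ is nondecreasing in $a\ge0$. Also
$f_a(\lambda)\le1/\psi(a-2\lambda)$, and
\begin{equation}\label{eq:psi}
1/\psi(x)\le C(1+x)\quad(x\ge0),\qquad
1/\psi(x)\le Ce^{-3|x|T/4}\quad(x<0).
\end{equation}
Suppose that $a\asymp Y$, so that $a\to\infty$ and $a\Delta t\to0$. For fixed
$\eta>0$, uniformly over $0\le2\lambda\le(1-\eta)a$,
\begin{equation}\label{eq:f}
f_a(\lambda)\sim\frac{(a-2\lambda)^2}{2(a-\lambda)}.
\end{equation}
By \eqref{eq:psi}, the remaining eigenvalues contribute at most
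$C(1+\eta a)a^{d/2}$ to $\sum_jf_a(\lambda_j)$. Weyl's law then gives
\begin{equation}\label{eq:sumf}
\sum_jf_a(\lambda_j)\sim\gamma a^{1+d/2}.
\end{equation}

\emph{Upper bound.}
Let $a=(1+\delta)Y/T$ with $1<1+\delta<\chi$. Since $Y\le\log\I$, there is
$\eta>0$ such that $k=\lfloor(1-\eta)m\rfloor$ satisfies
$2\lambda_k\ge(1+\eta)a$ for large $N$. For $j>k$,
\[
\mu_j\le\frac{\I\lambda_j^{-s}e^{-aT}}{2\lambda_j-a}\le C\I e^{-aT}j^{-\beta}.
\]
Hence $\kappa_+\le C\I e^{-aT}m^{-\beta}$. By \eqref{eq:psi},
\[
\sum_j\frac{\ell_j^2}{\mu_j^2}
\le C\I^{-2}e^{aT}\sum_j\lambda_j^se^{-|a-2\lambda_j|T/2}
\le C\I^{-2}e^{aT}a^{s+d/2}.
\]
Proposition~\ref{prop:risk}(d) now gives
\[
\I\R\le\sum_jf_a(\lambda_j)+Ca^{s+d/2}\bigl(m^{-\beta}+e^{Y-aT}\bigr).
\]
We have $m^\beta\asymp\lambda_m^{s+1}\gtrsim a^{s+1}$ and $Y-aT=-\delta Y$, so
the last term is $o(a^{1+d/2})$. Use \eqref{eq:sumf} and let
$\delta\downarrow0$.

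\emph{Lower bound for small $a$.}
Suppose that $aT\le(1-\delta)Y$, and let $j$ be the first index with
$2\lambda_j\ge a$. By Weyl's law, $2\lambda_j=a+o(Y)$ uniformly in $a$, so
$\ell_j^2=e^{-aT-o(Y)}$. By \eqref{eq:diag}, $\mu_j\le C\I e^{-aT}$. Since
$J\succeq e^{-aT}J^0$, Lemma~\ref{lem:obs}(b) gives
$\kappa_-\ge c\I e^{-aT}m^{-\beta}$. Thus $r_j\ge cm^{-\beta}$, and
\[
\I\R\ge\I\ell_j^2r_j^2\ge e^{Y-aT-o(Y)}\ge e^{\delta Y/2}.
\]

\emph{Lower bound for large $a$.}
Suppose that $a\ge a_0=\vartheta Y/T$, with $\vartheta>0$ fixed. Minimize over
$r_j$ in Proposition~\ref{prop:risk}(d) and use the monotonicity of $f_a$:
\[
\I\R\ge\sum_j\Bigl(\frac1{\I\ell_j^2}+\frac1{f_{a_0}(\lambda_j)}\Bigr)^{-1}.
\]
If $2\lambda_jT\le(1-\eta)\min\{1,\vartheta\}Y$, then
$\I\ell_j^2\ge N^{\eta-o(1)}$, while $f_{a_0}(\lambda_j)=O(\log N)$. Keep only
these terms, use \eqref{eq:f} and Weyl's law, and let $\eta\downarrow0$. This
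gives
\[
\liminf_{N\to\infty}\ \inf_{a\ge a_0}\frac{\I\R}{(Y/T)^{1+d/2}}\ge
\frac{d\,c_\Omega}{2^{1+d/2}}\int_0^{\min\{1,\vartheta\}}
\frac{(\vartheta-x)^2}{2\vartheta-x}\,x^{d/2-1}\,dx .
\]
The right side tends to $\gamma$ as $\vartheta\uparrow1$, and it exceeds
$\gamma$ when $\vartheta>1$. Together with the bound for small $a$, this proves
the lower bound and the statement about optimal sequences.
\end{proof}

In model (F), constant inflation therefore turns a polynomial loss into a
logarithmic one when $\chi>1$. It does not lower the order of the ensemble size
needed for a bounded loss.

\subsubsection{Arbitrary schedules}

\begin{theorem}[Best deterministic schedule]\label{thm:sched}
In model (F), if $1<\chi\le\infty$, then
\[
\lim_{N\to\infty}\ \inf_{\rho_1,\dots,\rho_N\ge1}\I\R
=\R_*\Bigl(T-\frac T{2\chi}\Bigr)
=\sum_j\frac{2\lambda_j}{e^{(2-1/\chi)\lambda_jT}-1}.
\]
The limit is approached by a single inflation step at times
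$\tau\downarrow T/(2\chi)$.
\end{theorem}

\begin{proof}
The case $\chi=\infty$ follows from Theorem~\ref{thm:main}. Let $\chi<\infty$.

Take a single step at $\tau\in(T/(2\chi),T/2)$. Lemma~\ref{lem:step} with
$x>1/2$ gives $\kappa_+^2=o(\I)$. Fix $\tau''\in(\tau,T/2)$. By
\eqref{eq:diag}, $\mu_j\ge c\I\lambda_j^{-s}e^{-2\lambda_j\tau''}$, so
$\|LJ^{-1}\|_\HS\le C/\I$. Proposition~\ref{prop:risk}(a) and (c), with
$V=LJ^{-1}$, give $\R\le\mathcal T+o(1/\I)$. By Lemma~\ref{lem:obs}(c),
$\limsup\I\R\le\R_*(T-\tau)$.

Conversely, consider any schedules, and any subsequence along which $\I\R$ is
bounded. Proposition~\ref{prop:risk}(b) gives
$\mu_{m+3}/\mu_1\le CmN^{-1/2}$, and $m=N^{o(1)}$. Fix $t<T/(2\chi)$. By
\eqref{eq:diag},
\[
\frac{\sum_{t_k\le t}w_k}{\sum_kw_k}
\le C\lambda_{m+3}^se^{2\lambda_{m+3}t}\,\frac{\mu_{m+3}}{\mu_1}
\le N^{\chi t/T-1/2+o(1)}\longrightarrow0 .
\]
For fixed $j$, the times $t_k\le t$ thus contribute a vanishing fraction of
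$\mu_j$. The Cauchy--Schwarz inequality over the remaining times gives
\[
\I\ell_j^2\frac{\mu_j'}{\mu_j^2}
\ge\frac{(1-o(1))\,e^{-2\lambda_jT}}{\Delta t\sum_{t_k>t}e^{-2\lambda_jt_k}}
\longrightarrow\frac{2\lambda_j}{e^{2\lambda_j(T-t)}-1}.
\]
Also $r_j\to0$, because $\ell_j^2r_j^2\le\R$.
Proposition~\ref{prop:risk}(d) and Fatou's lemma give
$\liminf\I\R\ge\R_*(T-t)$. Finally let $t$ and $\tau$ tend to $T/(2\chi)$.
\end{proof}

\begin{remark}[The transition is a jump]
As $\chi\downarrow1$, the best limiting ratio $\R/\RK$ tends to the finite
number $\R_*(T/2)/\R_*(T)$. An ensemble just above the critical size thus does
as well as a Kalman filter that sees the second half of the data. For every
$\chi<1$ the ratio grows at least like a power of $N$.
\end{remark}

\section{Comparison with Frozen Features}\label{sec:frozen}

The heat benchmark in \cite{LLW} uses the features
$b(x)\cos(\omega_j\cdot x+\vartheta_j)$, $1\le j\le M$, on $(0,1)^d$, where
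$b(x)=\prod_ix_i(1-x_i)$. These need nearly the square of the critical ensemble
size, however the frequencies are drawn.

\begin{proposition}[Dirichlet-bubble features]\label{prop:frozen}
Let $\Omega=(0,1)^d$ and $v=0$. Let $\mathcal V$ be the span of $M$ such
features, chosen independently of $u_0$. Every estimator $\widehat u$ with
values in $\mathcal V$ satisfies
\[
\E\|\widehat u-u(T)\|^2\ge\exp\bigl(-CM^{1/d}\log(2M)\bigr).
\]
In particular, risk $O(1/N)$ requires $M\ge c(\log N/\log\log N)^d$.
\end{proposition}

\begin{proof}
The risk is at least $\ell_1^2\,\E\operatorname{dist}(\phi_1,\mathcal V)^2$. In
the coordinates $y_i=x_i-\frac12$, the quotient $\phi_1/b$ is a constant
multiple of $g(y)=\prod_ig_1(y_i)$, where
\[
g_1(y)=\frac{\cos\pi y}{\frac14-y^2}=\int_{-\pi}^\pi\cos(\xi/2)\,e^{i\xi y}\,d\xi .
\]
Let $f$ be a linear combination of the $M$ cosines, and consider integral
operators on $L^2((-\frac18,\frac18)^d)$. The kernel $f(y-y')$ has rank at most
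$2M$. The kernel $(g-f)(y-y')$ has operator norm at most $C\|b(g-f)\|$, because
$b$ is bounded below where $|y|_\infty\le\frac14$. Take
$p=\lceil(2M+1)^{1/d}\rceil$, and let $\alpha_p$ be the $p$th eigenvalue of the
positive kernel $g_1(y-y')$ on $(-\frac18,\frac18)$. The kernel $g(y-y')$ is a
tensor power, so it has at least $p^d>2M$ eigenvalues that are at least
$\alpha_p^d$. Hence $\operatorname{dist}(\phi_1,\mathcal V)\ge c\alpha_p^d$.

It remains to show that $\alpha_p\ge p^{-Cp}$. Consider a step function with
$p$ steps of length $h=1/(4p)$ and values $c_0,\dots,c_{p-1}$, and let
$Q(z)=\sum_lc_lz^l$. Its squared norm is $h\sum_lc_l^2$. Its quadratic form is
at least $ch^2E$, where $E=\int_0^2|Q(e^{ih\xi})|^2d\xi$. Divide $[0,2]$ into
$2p$ equal intervals, and in every second one choose $\xi$ with
$|Q(e^{ih\xi})|^2\le pE$. The $p$ resulting points $e^{ih\xi}$ are at least
$cp^{-2}$ apart. Lagrange interpolation gives $\sum_lc_l^2\le p^{Cp}E$, and the
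min--max principle finishes the proof.
\end{proof}

This compares the dimensions of the two analysis steps. It does not compare
total costs, since each ensemble member requires its own PDE solve.

\section{Discussion}\label{sec:disc}

For the heat equation observed over the whole domain, the size needed for the
Kalman rate is of order $N^{d/(4s+4)}$ without inflation and
$(\log N)^{d/2}$ with one inflation step. The first number comes from the rough
initial layer, which the uninflated filter fits and never forgets. The second
is the number of modes still above the noise level at the final time. This
offers a mechanism for the overconfidence seen in \cite{LLW}, although our
asymptotic results do not predict the figures of that $20$-step experiment.

All results assume linear dynamics without model noise, an independent Gaussian
initial ensemble, and no localization. In model (P) the sensors are redrawn at
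every analysis. The boundary case $\chi=1$ is not decided.
Theorems~\ref{thm:const} and \ref{thm:sched} are proved only for full-field
observations of the heat equation and deterministic inflation. With drift or
point sensors, Theorem~\ref{thm:main} gives the sharp threshold, but for finite
$\chi>1$ it does not identify the best limiting constant.

\appendix
\section{Auxiliary Proofs}\label{app}

Let $\mathcal A=A+v\cdot\nabla$. Besides parabolic smoothing and the maximum
principle, we use two classical facts.
\begin{itemize}
\item \emph{Observability} \cite{FI,LR}. For each $\tau>0$,
$\|S(\tau)f\|^2\le C_\tau\langle G_\tau f,f\rangle$ for all $f\in L^2$.
\item \emph{Keldysh's theorem} \cite[Chapter V]{GK}. The eigenvalues
$\tilde\lambda_j$ of $\mathcal A$, ordered by modulus and counted with
algebraic multiplicity, satisfy $|\tilde\lambda_j|\sim\lambda_j$.
\end{itemize}
On a box with constant $v$, multiplication by $e^{v\cdot x/(2\nu)}$ conjugates
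$\mathcal A$ to $A+|v|^2/(4\nu)$. Odd reflection then reduces both facts, and
smoothness up to the boundary, to the heat equation on a torus.

\paragraph{Proof of Lemma~\ref{lem:pde}.}
Let $P_\delta(\tau)=S(\tau)(G_\tau+\delta)^{-1}S(\tau)^*$. Observability gives
$\|P_\delta(\tau)\|\le C_\tau$. From
$G_{\tau+t}=G_\tau+S(\tau)^*G_tS(\tau)$ and Woodbury's identity,
\[
P_\delta(\tau+t)=S(t)P^{1/2}(I+P^{1/2}G_tP^{1/2})^{-1}P^{1/2}S(t)^*,
\qquad P=P_\delta(\tau).
\]
Thus $P_\delta(\tau+t)\preceq C_\tau S(t)S(t)^*$, which is of trace class. At
each positive time, $P_\delta$ therefore increases to a nonzero limit in trace
norm as $\delta\downarrow0$. The displayed identity persists in the limit, and
its right side is continuous in $t$ in trace norm. This proves the claims about
$\R_*$.

Next let $\Lambda_k=\sum_{j\le k}\lambda_j$ and
$E_k(X)=\sum_{j\le k}\log s_j(X)=\log\|\wedge^kX\|$. The symmetric part of
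$\mathcal A$ is $A-\frac12\operatorname{div}v$. Liouville's formula for
$k$-dimensional volumes gives $E_k(S(t))\le-t\Lambda_k+Ctk$. Weyl's inequality
between singular values and eigenvalues gives
$E_k(S(t))\ge-t\sum_{j\le k}|\tilde\lambda_j|$. Hence
$E_k(S(t))\sim-t\Lambda_k$.

For $0<\delta<t$, the operator $S(\delta)A^{1/2}$ extends boundedly, because
$S(\delta)^*$ maps $L^2$ into $H_0^1$. Thus
$E_k(S(t)A^{1/2})\le-(t-\delta)\Lambda_k+C_\delta k$. H\"older's inequality in
the eigenbasis of $\wedge^kA$ gives
\[
(s+1)E_k(S(t))\le sE_k(S(t)A^{1/2})+E_k(S(t)A^{-s/2}).
\]
Also $E_k(S(t)A^{-s/2})\le E_k(S(t))+Ck$. Since $\delta$ is arbitrary,
$E_k(S(t)A^{-s/2})\sim-t\Lambda_k$.

The sequence $-\log s_j(S(t)A^{-s/2})$ is nondecreasing. Compare its $k$th term
with its averages over $((1-\eta)k,k]$ and $(k,(1+\eta)k]$, use Weyl's law, and
let $\eta\downarrow0$. This gives $-\log s_k(S(t)A^{-s/2})\sim t\lambda_k$.
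Summing the tail proves the lemma. \qed

\paragraph{Proof of Lemma~\ref{lem:obs}.}
We treat model (P). In model (F) the operators equal the means that occur
below, so the same arguments apply without sampling error.

(a) With $\Pi_n$ the projection onto $\phi_1,\dots,\phi_n$, we have
\[
\E\tr\,(I-\Pi_n)J^0\le C\I\sum_{j>n}\lambda_j^{-s}\qquad(n\ge0).
\]
This bounds the trace and, by positivity of $J^0$, reduces norm convergence to
convergence of each entry. An entry of $J^0/\I$ is an average of independent
bounded variables, and its mean is a Riemann sum for the corresponding entry of
$P_0^{1/2}G_TP_0^{1/2}$.

(b) Let $h\asymp q^{-1/d}$. In a fixed cube compactly contained in $O$, place
$q$ disjointly supported translates of a smooth bump of width $h$. Every $f$ in
their span with $\|f\|=1$ satisfies
\[
\|f\|_\infty^2\le Cq,\qquad \|\mathcal Af\|\le Ch^{-2},\qquad
\|A^{s/2}f\|\le Ch^{-s}.
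\]
For $t\le ch^2$ we have $\|S(t)f-f\|\le\frac12$. Hence $(S(t)f)(X)^2$ has mean
at least $\frac14$ for a random sensor $X$, and it is at most $Cq$ by the
maximum principle. The number of observations in this time range is of order
$Nh^2$. By the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}, outside an
event of probability $q\exp(-cNh^2/q)$, all such $f$ satisfy
\[
\langle J^0\theta,\theta\rangle\ge cNh^2\ge cNh^{2s+2}\|\theta\|^2,
\qquad\theta=A^{s/2}f .
\]
The exceptional probability tends to zero, because $q=O(N^{1/\beta})$ and
$\beta>1+2/d$. The min--max principle gives (b).

(c) Put $K=\I P_0^{1/2}S(\tau)^*G_{T-\tau}S(\tau)P_0^{1/2}+\I^{-2}$. On the
cylinder $\mathcal C=(\tau,T)\times O$, the function
$u(t)=S(t)P_0^{1/2}\theta$ satisfies $\|u\|_{H^l(\mathcal C)}\le C_l\|\theta\|$
for every $l$. Sobolev embedding, interpolation and Young's inequality give
\[
\|u\|_{C^1(\overline{\mathcal C})}^2
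\le C\|u\|_{L^2(\mathcal C)}^{11/6}\|\theta\|^{1/6}
\le C\I^{1/4}\bigl(\|u\|_{L^2(\mathcal C)}^2+\I^{-3}\|\theta\|^2\bigr)
\le C\I^{-3/4}\langle K\theta,\theta\rangle .
\]
The Riemann-sum error therefore satisfies
\[
|\langle(\E J^\tau+\I^{-2}-K)\theta,\theta\rangle|
\le C\I\Delta t\,\|u\|_{C^1(\overline{\mathcal C})}^2
\le C\I^{-3/4}\langle K\theta,\theta\rangle .
\]
Likewise, $K^{-1/2}J^\tau K^{-1/2}$ is a sum of $O(N)$ independent rank-one
operators of norm at most $C\I^{-3/4}$. Hence
\[
\E\|K^{-1/2}(J^\tau-\E J^\tau)K^{-1/2}\|_\HS^2\le CN\I^{-3/2}\longrightarrow0 .
\]
It follows that $J^\tau+\I^{-2}\succeq(1-o_P(1))K$. Finally, \eqref{eq:var}
with $f=S(\tau)P_0^{1/2}\theta$ gives
$\I\tr LK^{-1}L^*\le\R_*(T-\tau)$. \qed

\begin{thebibliography}{99}\small
\bibitem{AGSA} O. Al-Ghattas and D. Sanz-Alonso, \emph{Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization}, Inf. Inference, 13 (2024).
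\bibitem{AA} J. L. Anderson and S. L. Anderson, \emph{A Monte Carlo implementation of the nonlinear filtering problem to produce ensemble assimilations and forecasts}, Mon. Weather Rev., 127 (1999).
\bibitem{BEM} C. H. Bishop, B. J. Etherton, and S. J. Majumdar, \emph{Adaptive sampling with the ensemble transform Kalman filter. Part I}, Mon. Weather Rev., 129 (2001).
\bibitem{Boc} M. Bocquet, K. S. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien, and C. K. R. T. Jones, \emph{Degenerate Kalman filter error covariances and their convergence onto the unstable subspace}, SIAM/ASA J. Uncertain. Quantif., 5 (2017).
\bibitem{CSW} X. Cheng, D. Sanz-Alonso, and N. Waniorek, \emph{Time-uniform accuracy of ensemble Kalman filters with localization}, arXiv:2609.23927, 2026.
\bibitem{DLM} L. Defilippis, B. Loureiro, and T. Misiakiewicz, \emph{Dimension-free deterministic equivalents and scaling laws for random feature regression}, arXiv:2405.15699, 2024.
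\bibitem{FB} R. Furrer and T. Bengtsson, \emph{Estimation of high-dimensional prior and posterior covariance matrices in Kalman filter variants}, J. Multivariate Anal., 98 (2007).
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Seoul National University, 1996.
\bibitem{GK} I. C. Gohberg and M. G. Kre\u{\i}n, \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, AMS, 1969.
\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp, \emph{Finding structure with randomness}, SIAM Rev., 53 (2011).
\bibitem{HKS} B. R. Hunt, E. J. Kostelich, and I. Szunyogh, \emph{Efficient data assimilation for spatiotemporal chaos: a local ensemble transform Kalman filter}, Phys. D, 230 (2007).
\bibitem{ILS} M. A. Iglesias, K. J. H. Law, and A. M. Stuart, \emph{Ensemble Kalman methods for inverse problems}, Inverse Problems, 29 (2013).
\bibitem{Jacot} A. Jacot, B. \c{S}im\c{s}ek, F. Spadaro, C. Hongler, and F. Gabriel, \emph{Implicit regularization of random feature models}, Proc. ICML, 2020.
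\bibitem{KLS} D. T. B. Kelly, K. J. H. Law, and A. M. Stuart, \emph{Well-posedness and accuracy of the ensemble Kalman filter in discrete and continuous time}, Nonlinearity, 27 (2014).
\bibitem{KM} E. Kwiatkowski and J. Mandel, \emph{Convergence of the square root ensemble Kalman filter in the large ensemble limit}, SIAM/ASA J. Uncertain. Quantif., 3 (2015).
\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations, 20 (1995).
\bibitem{LLW} X. Li, J. Linghu, and Y. Wang, \emph{Random-feature Kalman filtering for linear PDE data assimilation}, arXiv:2606.16086, 2026.
\bibitem{MT} A. J. Majda and X. T. Tong, \emph{Performance of ensemble Kalman filters in large dimensions}, Comm. Pure Appl. Math., 71 (2018).
\bibitem{Nickl} R. Nickl, \emph{Bernstein--von Mises theorems for time evolution equations}, arXiv:2407.14781, 2024.
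\bibitem{SB} W. Sacher and P. Bartello, \emph{Sampling errors in ensemble Kalman filtering. Part I: Theory}, Mon. Weather Rev., 136 (2008).
\bibitem{TS} K. Takeda and T. Sakajo, \emph{Uniform error bounds of the ensemble transform Kalman filter for chaotic dynamics with multiplicative covariance inflation}, SIAM/ASA J. Uncertain. Quantif., 12 (2024).
\bibitem{Tropp} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012).
\end{thebibliography}

\end{document}
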